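# A SHORT PROOF OF THE SET CONTAINMENT CHARACTERIZATION FOR STRICT AND WEAK QUASICONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki characterized, through quasiconjugates, when the solution set of an arbitrary system of weak evenly quasiconvex and strict strictly evenly quasiconvex inequalities, all satisfied at the origin, lies in an intersection of open and closed halfspaces having the origin in their interiors. We derive this theorem from the definitions by a scaling argument, without a separation theorem and without his assumption that the solution set has an interior point. Short proofs are also given of his characterizations for general quasiconvex constraints, including containment in a reverse convex set, where his interior point and regularity assumptions are retained.

*Key words and phrases.* set containment, quasiconvex constraints, evenly convex set, quasiconjugate function, reverse convex set.

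## 1. Introduction

Given two systems of inequalities with solution sets $A$ and $B$, a set containment theorem expresses $A\subset B$ as a condition on dual objects. Mangasarian [7] obtained such theorems for finite linear and differentiable convex systems, and Jeyakumar [6] allowed infinitely many convex constraints. Strict inequalities were treated by Goberna and Rodríguez [4] in the linear case, and by Goberna, Jeyakumar and Dinh [3] in the convex case. The natural setting for strict inequalities is the even convexity of Fenchel [2]; see the monograph [1].

For quasiconvex constraints, Suzuki and Kuroiwa [12] considered finitely many strict inequalities. Suzuki [10] then allowed arbitrarily many strict and weak ones, using the $\lambda$-quasiconjugate of Greenberg and Pierskalla [5] and the $\lambda$-semiconjugate of Singer [9]; see also [11]. His main result is [10, Theorem 9], on containment in an evenly convex set, and [10, Theorem 13] is its reverse convex counterpart. The proof of the main result passes through six special cases. It relies on a formula for the closure of an intersection and on formulas for the polar of an intersection, the latter stated without proof.

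In this paper, we give a direct proof of [10, Theorem 9]. The level sets in the dual condition are the coefficients of a strict linear system with solution set $A$. This settles the strict inequalities of $B$, and multiplication by $t\in(0,1)$ settles the weak ones. Closures of the individual level sets never occur, so the assumption $\operatorname{int}A\neq\emptyset$ can be dropped (Theorem 1). We then prove [10, Theorems 8 and 13], with their interior point assumptions, by one application of the separation theorem each (Theorems 2 and 3).

The strict polarity used here is due to Fenchel [2], and writing an $H$-evenly convex set as a bipolar is standard. The correspondence between conjugates and polars, and the use of levels above $\beta$, come from [10, Theorems 1, 3, 5 and 7]. The segment to an interior point in Theorem 2 and the separation step in Theorem 3 also follow ideas in [10]. The simplification consists in treating all constraints at once and replacing the calculus of closures and polars by scaling.

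## 2. Notation and Preliminaries

Functions are defined on $\mathbb R^n$ with values in $\overline{\mathbb R}=[-\infty,\infty]$, and $\inf\emptyset=\infty$. For an order relation $\diamond$ and $r\in\mathbb R$, put $L(f,\diamond,r)=\{x\mid f(x)\diamond r\}$.

A set is *evenly convex* if it is an intersection of open halfspaces. A function $f$ is *quasiconvex* if all $L(f,\le,r)$, or equivalently all $L(f,<,r)$, are convex. It is *evenly quasiconvex* if all $L(f,\le,r)$ are evenly convex, and *strictly evenly quasiconvex* if all $L(f,<,r)$ are evenly convex.

**Definition 1.** For $M\subset\mathbb R^n$, let
$$M^{<}=\{u\mid \forall x\in M,\ \langle u,x\rangle<1\},\qquad M^{\le}=\{u\mid \forall x\in M,\ \langle u,x\rangle\le 1\}.$$
The *$H$-evenly convex hull* $\operatorname{Heco}M$ is the intersection of all open halfspaces containing $M$ and $0$. Its closure is written $\operatorname{clHeco}M$.

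An open halfspace containing $0$ has the form $\{x\mid\langle u,x\rangle<1\}$, and it contains $M$ exactly when $u\in M^<$. So the definition reads
$$\operatorname{Heco}M=(M^<)^<. \tag{1}$$
Also, $\operatorname{Heco}M=M$ when $M$ is evenly convex and contains $0$.

For nonempty $M$, this is the hull used in [10]. We have $\operatorname{Heco}\emptyset=\{0\}$, whereas [10] has $\operatorname{Heco}\emptyset=\emptyset$. The difference matters only for a system with no constraints. In that case our convention is needed for Theorems 1 and 2 to hold, as the inequality $\langle0,x\rangle\le 1$ shows.

The scaling argument is the following.

**Proposition 1.** If $A,E\subset\mathbb R^n$ satisfy $E\subset A^\le$ and $E^<\subset\operatorname{cl}A$, then $\operatorname{clHeco}E=A^\le$.

*Proof.* Let $0<t<1$. If $x\in A$, then $tx\in E^<$, so (1) gives $\langle u,tx\rangle\le1$ for every $u\in\operatorname{clHeco}E$. If $u\in A^\le$, then $\langle u,\cdot\rangle\le1$ on $\operatorname{cl}A\supset E^<$, so (1) gives $tu\in\operatorname{Heco}E$. Letting $t\to1$ yields the two inclusions. $\square$

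**Definition 2** ([5, 9], normalized as in [10]). For $\lambda\in\mathbb R$, the *$\lambda$-quasiconjugate* and the *$\lambda$-semiconjugate* of $f$ are
$$f^\nu_\lambda(u)=\lambda-\inf\{f(x)\mid\langle u,x\rangle\ge\lambda\},\qquad f^\theta_\lambda(u)=\lambda-\inf\{f(x)\mid\langle u,x\rangle>\lambda\}.$$

The only result we quote is the separation theorem [8, Theorem 11.3], and only for Theorems 2 and 3. It states that if $P,Q\subset\mathbb R^n$ are disjoint nonempty convex sets, then there are $a\ne0$ and $c\in\mathbb R$ with $\langle a,\cdot\rangle\le c$ on $P$ and $\langle a,\cdot\rangle\ge c$ on $Q$. Since $a\neq0$, these inequalities are strict at interior points of $P$ and $Q$.

## 3. Containment of a convex set in an evenly convex set

From now on, $I,J,S,W$ are arbitrary index sets, $\beta\in\mathbb R$, and $f_i$ $(i\in I)$ and $g_j$ $(j\in J)$ are functions. Put
$$\begin{aligned}
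A&=\{x\mid\forall i\in I,\ f_i(x)\le\beta,\ \ \forall j\in J,\ g_j(x)<\beta\},\\
D&=\bigcup_{i\in I}L((f_i)^\nu_1,<,1-\beta)\ \cup\ \bigcup_{j\in J}L((g_j)^\nu_1,\le,1-\beta),\\
E&=\bigcup_{i\in I}L((f_i)^\theta_1,<,1-\beta)\ \cup\ \bigcup_{j\in J}L((g_j)^\theta_1,\le,1-\beta).
\end{aligned}$$

We first describe these three sets by one family. Let $\mathcal C$ consist of the sets $L(f_i,\le,r)$ with $i\in I$ and $r>\beta$, and the sets $L(g_j,<,\beta)$ with $j\in J$. For any $P\subset\mathbb R^n$, we have $\inf_Pf_i>\beta$ exactly when $P$ misses $L(f_i,\le,r)$ for some $r>\beta$. Likewise, $\inf_Pg_j\ge\beta$ exactly when $P$ misses $L(g_j,<,\beta)$. Taking for $P$ a single point, $\{x\mid\langle u,x\rangle\ge1\}$ and $\{x\mid\langle u,x\rangle>1\}$ in turn, we get
$$A=\bigcap_{C\in\mathcal C}C,\qquad D=\bigcup_{C\in\mathcal C}C^<,\qquad E=\bigcup_{C\in\mathcal C}C^\le. \tag{2}$$
In particular, $D\subset E\subset A^\le$.

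The main theorem is [10, Theorem 9] with the assumption $\operatorname{int}A\ne\emptyset$ removed.

**Theorem 1.** Let every $f_i$ be evenly quasiconvex, let every $g_j$ be strictly evenly quasiconvex, and assume $0\in A$. Let $v_s\in\mathbb R^n$ and $\alpha_s>0$ for $s\in S$, and let $u_w\in\mathbb R^n$ and $\gamma_w>0$ for $w\in W$. Then (i) and (ii) are equivalent.

(i) $A\subset\{x\mid\forall s\in S,\ \langle v_s,x\rangle<\alpha_s,\ \ \forall w\in W,\ \langle u_w,x\rangle\le\gamma_w\}$.

(ii) $v_s/\alpha_s\in\operatorname{Heco}D$ for all $s\in S$, and $u_w/\gamma_w\in\operatorname{clHeco}E$ for all $w\in W$.

*Proof.* Each $C\in\mathcal C$ is evenly convex and contains $0$, so $C=(C^<)^<$ by (1). By (2),
$$D^<=\bigcap_{C\in\mathcal C}(C^<)^<=\bigcap_{C\in\mathcal C}C=A.$$
Hence $\operatorname{Heco}D=A^<$ by (1). Since $E^<\subset D^<=A$, Proposition 1 gives $\operatorname{clHeco}E=A^\le$. Thus (ii) says that $v_s/\alpha_s\in A^<$ and $u_w/\gamma_w\in A^\le$ for all $s$ and $w$, which is (i). $\square$

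When $B$ has only weak inequalities, an interior point can replace even quasiconvexity. This is [10, Theorem 8], which we need for Section 4.

**Theorem 2.** Let all $f_i$ and $g_j$ be quasiconvex, and assume $0\in A$ and $\operatorname{int}A\ne\emptyset$. Then $\operatorname{clHeco}E=A^\le$. Consequently, for $u_w\in\mathbb R^n$ and $\gamma_w>0$ $(w\in W)$, conditions (i) and (ii) are equivalent.

(i) $A\subset\{x\mid\forall w\in W,\ \langle u_w,x\rangle\le\gamma_w\}$.

(ii) $u_w/\gamma_w\in\operatorname{clHeco}E$ for all $w\in W$.

*Proof.* By Proposition 1, it suffices to show $E^<\subset\operatorname{cl}A$. Let $x\notin\operatorname{cl}A$ and $z\in\operatorname{int}A$. Choose $y\notin A$ on the open segment from $x$ to $z$, and then $C\in\mathcal C$ with $y\notin C$. Separating $C$ from $\{y\}$ gives $a\ne0$ with $\langle a,\cdot\rangle\le\langle a,y\rangle$ on $C$.

Since $0\in C$ and $z\in\operatorname{int}C$, we have $0\le\langle a,y\rangle$ and $\langle a,z\rangle<\langle a,y\rangle$. As $y$ lies strictly between $z$ and $x$, it follows that $\langle a,x\rangle>\langle a,y\rangle\ge0$. So $u=a/\langle a,x\rangle$ belongs to $C^\le\subset E$ and satisfies $\langle u,x\rangle=1$. Therefore $x\notin E^<$. $\square$

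## 4. Containment of a convex set in a reverse convex set

We keep the notation $A$ and $E$. The next theorem is [10, Theorem 13]. There the sets $L(k_w,<,\gamma_w)$ are assumed to have a common point; it is enough that each is nonempty.

**Theorem 3.** Let all $f_i$ and $g_j$ be quasiconvex, and assume $0\in\operatorname{int}A$. For each $w\in W$, let $k_w$ be an upper semicontinuous quasiconvex function, and let $\gamma_w\in\mathbb R$ satisfy $L(k_w,<,\gamma_w)\ne\emptyset$. Then (i) and (ii) are equivalent.

(i) $A\subset\bigcap_{w\in W}L(k_w,\ge,\gamma_w)$.

(ii) For all $w\in W$,
$$0\in\big(\operatorname{clHeco}E\setminus\{0\}\big)+\big(L((k_w)^\nu_{-1},\le,-1-\gamma_w)\setminus\{0\}\big).$$

*Proof.* Fix $w$ and put $U=L(k_w,<,\gamma_w)$, a nonempty open convex set. By Definition 2, $(k_w)^\nu_{-1}(-v)\le-1-\gamma_w$ means that $k_w\ge\gamma_w$ on $\{x\mid\langle v,x\rangle\le1\}$, that is, $\langle v,\cdot\rangle>1$ on $U$. By Theorem 2, the condition in (ii) for this $w$ therefore asks for $v\neq0$ with
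$$\langle v,\cdot\rangle\le1\ \text{ on }A,\qquad\langle v,\cdot\rangle>1\ \text{ on }U. \tag{3}$$
If (3) holds, then $A\cap U=\emptyset$. Conversely, if $A\cap U=\emptyset$, separation gives $a\neq0$ and $c$ with $\langle a,\cdot\rangle\le c$ on $A$ and, as $U$ is open, $\langle a,\cdot\rangle>c$ on $U$. Since $0\in\operatorname{int}A$, we have $c>0$, and $v=a/c$ satisfies (3). Finally, (i) says that $A\cap U=\emptyset$ for every $w$. $\square$

We close with two comments on these results. First, Theorems 2–4, 6, 7, 11 and 12 of [10] follow from Theorems 1–3 by taking suitable index sets to be empty.

Second, the interior point cannot be omitted from Theorem 2 as it was from Theorem 1. In $\mathbb R^2$, take $I=\emptyset$, $J=\{1,2\}$ and $\beta=0$. Let $g_1$ equal $-1$ on the convex set $\{x\mid x_2>0\}\cup\{0\}$ and $0$ elsewhere, and let $g_2(x)=g_1(-x)$. Both functions are quasiconvex and $A=\{0\}$, so $A^\le=\mathbb R^2$. However, (2) gives $E=\{0\}\times\mathbb R$, and hence $\operatorname{clHeco}E=\{0\}\times\mathbb R$.
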